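# Dynamic Approximation of Square-Integrable Functions

Claude

*Autonomous unpublished manuscript*

We study the Kaczmarz (least mean squares) learning algorithm in a real separable Hilbert space. The points are independent and identically distributed, the feature vectors have norm at most 1, and the steps are prescribed numbers in $[0,c]$, $c<2$. The function to be learned is only assumed to be square-integrable. We estimate the mean square error at each single time by a $K$-functional and a noise term, and the estimate has the right worst-case order for every sequence of steps. The mean square error tends to that of best linear approximation in all such problems if and only if the steps tend to 0 and have an infinite sum. With unit vectors and steps equal to 1 it tends to exactly twice that value.

## 1. INTRODUCTION

Two questions are asked about every method of classical approximation theory. Does it converge for all functions of the natural class? Is its error comparable with the error of best approximation?

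We answer these questions for the basic method of Mycielski's dynamic approximation theory [16]. Points $x_0,x_1,\ldots$ arrive one by one, and a function $f$ is modelled by $\langle\varphi(x),a\rangle$, where $\varphi$ is a given map into a Hilbert space. The method is

$$a_0=0,\qquad e_t=f(x_t)-\langle\varphi(x_t),a_t\rangle,\qquad a_{t+1}=a_t+c_te_t\varphi(x_t). \tag{L}$$

For unit vectors $\varphi(x)$ and $c_t=1$ this is the Kaczmarz algorithm, called $(L_1)$ in [16]. If the points are arbitrary, a very small nonlinearity of $f$ can make $(L_1)$ commit large errors forever [16, 4.2.5]. Mycielski asked for estimates of its mean square error in terms of the nonlinearity of $f$, and for better estimates of the sequence of errors when the points are drawn independently from a measure $\mu$ [16, 4.2.6, 4.2.7].

We shall prove that, for such points and every $f\in L^2(\mu)$, the algorithm $(L_1)$ satisfies

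$$\mathbf E\,e_t^2\leqslant C\inf_a\Big\{\int(f-\langle\varphi,a\rangle)^2\,d\mu+\frac{\|a\|^2}{t}\Big\}\qquad(t\geqslant1) \tag{1}$$

with an absolute constant $C$, and

$$\lim_{t\to\infty}\mathbf E\,e_t^2=2\inf_a\int(f-\langle\varphi,a\rangle)^2\,d\mu. \tag{2}$$

The infimum in (2) need not be attained. In particular, if the models are dense in $L^2(\mu)$, then $(L_1)$ learns every square-integrable function in mean square, with no averaging, regularization or tuning. Our main Theorem 4.1 extends (1) to $\|\varphi\|\leqslant1$ and to arbitrary prescribed steps $0\leqslant c_t\leqslant c<2$. Theorem 5.1 determines which of these sequences of steps work for all problems.

Estimates like (1) for the *average* of $e_0^2,\ldots,e_{t-1}^2$ are well known and need no randomness [5, 12]. But they allow large errors at particular times, and it is the current vector $a_t$ that a learner has to use. The earlier results on $a_t$ closest to ours are the following.

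For linear $f$, Kwapień and Mycielski [13] proved that $(L_1)$ converges almost surely. In this case the estimates of $\mathbf E e_t^2$ known to me which hold for all $\mu$ are of order $t^{-1/4}$ [10], $t^{-1/2}$ [3] and $t^{-3/4}$ [8]. Better rates were obtained with smaller steps, or under further conditions on the distribution of $\varphi$ [4, 19, 20]. For nonlinear $f$, Ying and Pontil [21] gave estimates by a $K$-functional, with logarithmic losses, for steps which decrease like a power or are small in terms of the length of the run. For general steps, Lin and Zhou [15] found the criterion of convergence in finite dimension. In infinite dimension Lei, Shi and Guo [14] gave necessary conditions and stronger sufficient ones.

The main difficulty is dealt with in Section 3. There we show that, for linear $f$, the mean square errors lie under a decreasing integrable function of the sum of the steps.

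## 2. NOTATION

$H$ is a real separable *Hilbert space*. For self-adjoint operators, $Y\leqslant Z$ means that $Z-Y$ is positive semidefinite.

$(X,\mu)$ is a *probability space*, and $\|\cdot\|_2$ is the norm of $L^2(\mu)$. The points $x_0,x_1,\ldots$ are independent with distribution $\mu$.

A *problem* consists of $H,X,\mu$, a measurable $\varphi\colon X\to H$ with $\|\varphi(x)\|\leqslant1$, and a real $f\in L^2(\mu)$. It is *normalized* if $\|\varphi(x)\|=1$ for all $x$. We put $\varphi_t=\varphi(x_t)$.

The relative errors of [16] are obtained by dividing $\varphi$ and $f$ by $\|\varphi\|$. Noisy values are included, since $X$ may consist of pairs (point, noise). Another initial vector $a_0$ is handled by subtracting $\langle\varphi,a_0\rangle$ from $f$.

We define $U\colon H\to L^2(\mu)$ and operators $Q(x),S,K$ by

$$(Ua)(x)=\langle\varphi(x),a\rangle,\qquad Q(x)a=\langle\varphi(x),a\rangle\varphi(x),$$

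$$S=U^*U=\int Q\,d\mu,\qquad K=UU^*.$$

Then $S\geqslant0$ and $\operatorname{tr}S\leqslant1$. Almost every $\varphi(x)$ is orthogonal to $\ker S$, so we may and do assume that $\ker S=\{0\}$. Thus $H$ has an orthonormal basis of eigenvectors $h_i$ of $S$, with eigenvalues $0<\lambda_i\leqslant1$.

$g$ is the orthogonal projection of $f$ on the closure of $UH$, and

$$\nu=f-g,\qquad D=\|\nu\|_2=\inf_a\|f-Ua\|_2.$$

Let $\hat g_i$ be the coefficients of $g$ in the orthonormal system $\lambda_i^{-1/2}Uh_i$. The squared *$K$-functional* of $g$ is

$$J(\tau)=\inf_a\Big\{\|g-Ua\|_2^2+\frac{\|a\|^2}{\tau}\Big\}=\sum_i\frac{\hat g_i^2}{1+\tau\lambda_i}, \tag{3}$$

with $J(0)=\|g\|_2^2$. Clearly $J(\tau)\to0$ as $\tau\to\infty$. The *effective dimension* is

$$d(\tau)=\sum_i\min(1,\tau\lambda_i).$$

A number $c\in(0,2)$ is fixed, and $q=c/2$. The letter $C$ denotes positive constants which depend **only on $c$**.

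The *steps* $c_t$ are any nonrandom numbers in $[0,c]$. For $0\leqslant s<t$ we put

$$\tau_t=\sum_{u<t}c_u,\qquad \sigma_{s,t}=1+\sum_{u=s}^{t-1}c_u,\qquad \eta_t=\max_{s<t}\frac{1}{\sigma_{s,t}}\sum_{u=s}^{t-1}c_u^2,$$

and $\tau_0=0$. Notice that $\eta_t\leqslant c$. The *mean square error* at time $t$ is

$$R_t=\mathbf E\,e_t^2=\mathbf E\|f-Ua_t\|_2^2=D^2+\mathbf E\|g-Ua_t\|_2^2.$$

## 3. HOW FAST LINEAR FUNCTIONALS ARE LEARNED

**3.1. THEOREM ON (L) FOR LINEAR $f$.** *There are positive operators $\Gamma(\sigma)$, $\sigma>0$, which depend only on $\mu,\varphi,c$ and do not increase with $\sigma$, such that*

(i) *if $f=Ua^*$, then $R_t\leqslant\langle\Gamma(3+\tau_t)a^*,a^*\rangle$ for all steps and all $t\geqslant0$;*

(ii) *$\int_0^\infty\langle\Gamma(\sigma)v,v\rangle\,d\sigma\leqslant C\|v\|^2$ for all $v\in H$;*

(iii) *$\operatorname{tr}(S\Gamma(\sigma))\leqslant C\,d(\sigma)/\sigma^2$.*

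We begin with some identities and two lemmas. For a bounded positive operator $Y$ put

$$\mathcal M_u(Y)=\int(I-c_uQ)Y(I-c_uQ)\,d\mu,\qquad \mathcal N(Y)=\int(Q-S)Y(Q-S)\,d\mu.$$

Since $Q-S$ has mean zero,

$$\mathcal M_u(Y)=(I-c_uS)Y(I-c_uS)+c_u^2\mathcal N(Y). \tag{4}$$

If $f=Ua^*$, then $a^*-a_{u+1}=(I-c_uQ(x_u))(a^*-a_u)$. Hence, by independence,

$$R_t=\langle\mathcal M_0\mathcal M_1\cdots\mathcal M_{t-1}(S)a^*,a^*\rangle. \tag{5}$$

Call a positive operator *dominated* if it is at most a multiple of $S$. Since $Q^2\leqslant Q$, we have

$$\mathcal N(I)\leqslant S-S^2, \tag{6}$$

so every $\mathcal N(Y)$ is dominated. For dominated $Y$ put

$$\mathcal A(Y)=c\sum_{k=0}^\infty(I-cS)^kY(I-cS)^k.$$

This series converges strongly, because $\mathcal A(S)=(2I-cS)^{-1}$ is bounded. The maps $\mathcal M_u,\mathcal N,\mathcal A$ are additive and preserve the order. Let

$$\mathcal P=c\mathcal A\mathcal N,\qquad \mathcal P'=c\mathcal N\mathcal A.$$

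By (6), and since $(1-\lambda)/(2-c\lambda)\leqslant1/2$ on $[0,1]$,

$$\mathcal P(I)\leqslant c(I-S)(2I-cS)^{-1}\leqslant qI. \tag{7}$$

For $k\geqslant1$ we have $(\mathcal P')^k=c\mathcal N\mathcal P^{k-1}\mathcal A$. So (6), (7) and $\mathcal A(S)\leqslant I/(2-c)$ give

$$(\mathcal P')^k(S)\leqslant\frac{q^k}{1-q}\,S, \tag{8}$$

and this holds also for $k=0$.

**3.2. LEMMA.** *Let $\gamma_1,\ldots,\gamma_m\in[0,c]$ and $B_j=\prod_{l<j}(I-\gamma_lS)$. If $Y$ is dominated, then*

$$\sum_{j=1}^m\gamma_jB_jYB_j\leqslant\mathcal A(Y).$$

*Proof.* The operator $Z=\mathcal A(Y)$ satisfies $Z=(I-cS)Z(I-cS)+cY$, that is, $Y=SZ+ZS-cSZS$. Hence, for $0\leqslant\gamma\leqslant c$,

$$(I-\gamma S)Z(I-\gamma S)+\gamma Y=Z-\gamma(c-\gamma)SZS\leqslant Z.$$

Therefore $\gamma_jB_jYB_j\leqslant B_jZB_j-B_{j+1}ZB_{j+1}$, and we sum over $j$. ∎

By a *product of weight* $\sigma$ we mean a polynomial $b(z)=\prod_l(1-\gamma_lz)$ with $\gamma_l\in[0,c]$ and $3+\sum_l\gamma_l=\sigma$. The empty product is allowed. For $\sigma,\lambda>0$ put

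$$w_\sigma(\lambda)=\min\Big\{\Big(\frac\lambda\sigma\Big)^{1/2},\ \frac1{\lambda\sigma^2}\Big\}.$$

This function decreases with $\sigma$, and

$$w_\sigma(\lambda)\leqslant\frac1\sigma,\qquad \int_0^\infty w_\sigma(\lambda)\,d\sigma=3,\qquad \lambda w_\sigma(\lambda)\leqslant\frac{\min(1,\sigma\lambda)}{\sigma^2}. \tag{9}$$

**3.3. LEMMA.** *Let $b_1,\ldots,b_m$ be products of weight at least $\sigma>0$, and let $Y_1,\ldots,Y_m$ be positive operators with $\sum_jY_j\leqslant S$. Then*

$$\sum_jb_j(S)Y_jb_j(S)\leqslant Cw_\sigma(S).$$

*Proof.* Choose $\rho>1$ and $0<\theta<\pi/4$, depending only on $c$, so that $2\alpha=2\cos\theta-c\rho$ is positive. Consider the closed rhombus in $\mathbb C$ with diagonal $[0,\rho]$ and angles $2\theta$ at $0$ and $\rho$. In it $|z|\leqslant\rho$ and $\operatorname{Re}z\geqslant|z|\cos\theta$. So for $0\leqslant\gamma\leqslant c$,

$$|1-\gamma z|^2\leqslant1-2\alpha\gamma|z|\leqslant e^{-2\alpha\gamma|z|}. \tag{10}$$

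Thus $|b_j(z)|\leqslant Ce^{-\alpha\sigma|z|}$ in the rhombus, for every $j$.

Let $\Lambda$ be its boundary. Along each half of $\Lambda$ the number $\xi=|z|$ increases from $0$ to $\rho$, and $|dz|\leqslant d\xi/\cos2\theta$. Also

$$|z-\lambda|\geqslant(|z|+\lambda)/C\qquad(z\in\Lambda,\ 0<\lambda\leqslant1).$$

Indeed, on the two sides through $0$ we have $|z-\lambda|\geqslant\max(|z|,\lambda)\sin\theta$, and the other two sides are at a positive distance from $[0,1]$.

Let $v=\sum v_ih_i$ be a finite sum. In the complexification of $H$, Cauchy's formula gives

$$b_j(S)v=\frac1{2\pi i}\int_\Lambda b_j(z)(z-S)^{-1}v\,dz.$$

Since $\int_\Lambda e^{-\alpha\sigma|z|}|z|^{-1/2}|dz|\leqslant C\sigma^{-1/2}$, the Schwarz inequality yields

$$\|Y_j^{1/2}b_j(S)v\|^2\leqslant C\sigma^{-1/2}\int_\Lambda e^{-\alpha\sigma|z|}|z|^{1/2}\,\|Y_j^{1/2}(z-S)^{-1}v\|^2\,|dz|.$$

The right side no longer contains $b_j$. We sum over $j$ and use $\sum Y_j\leqslant S$ to get

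$$\sum_j\|Y_j^{1/2}b_j(S)v\|^2\leqslant C\sigma^{-1/2}\sum_iv_i^2\int_0^\infty e^{-\alpha\sigma\xi}\frac{\xi^{1/2}\lambda_i}{(\xi+\lambda_i)^2}\,d\xi.$$

Dropping the exponential, we see that the last integral is at most $C\lambda_i^{1/2}$. Replacing $\xi+\lambda_i$ by $\lambda_i$, we see that it is at most $C\lambda_i^{-1}\sigma^{-3/2}$. So the right side is at most $C\langle w_\sigma(S)v,v\rangle$. Such vectors $v$ are dense in $H$. ∎

*Proof of Theorem 3.1.* Fix $t$ and put $\sigma=3+\tau_t$. For $-1\leqslant u<u'\leqslant t$ let

$$b_{u,u'}(z)=\prod_{u<l<u'}(1-c_lz),\qquad \mathcal B_{u,u'}(Y)=b_{u,u'}(S)\,Y\,b_{u,u'}(S).$$

By (4), the operator $\mathcal M_0\cdots\mathcal M_{t-1}(S)$ is the sum of the positive operators

$$c_{u_1}^2\cdots c_{u_n}^2\;\mathcal B_{u_0,u_1}\mathcal N\mathcal B_{u_1,u_2}\mathcal N\cdots\mathcal N\mathcal B_{u_n,u_{n+1}}(S) \tag{11}$$

over all $n\geqslant0$ and all $-1=u_0<u_1<\cdots<u_{n+1}=t$.

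In each term the weights of the $n+1$ products $b_{u_j,u_{j+1}}$ add up to

$$3(n+1)+\tau_t-(c_{u_1}+\cdots+c_{u_n})\geqslant\sigma.$$

So one of them has weight at least $\sigma/(n+1)$. For $j,k\geqslant0$ let $T_{j,k}$ be the sum of those terms (11) in which $n=j+k$ and $b_{u_j,u_{j+1}}$ has weight at least $\sigma'=\sigma/(j+k+1)$. Then

$$\mathcal M_0\cdots\mathcal M_{t-1}(S)\leqslant\sum_{j,k\geqslant0}T_{j,k}. \tag{12}$$

We estimate $T_{j,k}$ from right to left, calling $(u_j,u_{j+1})$ the long gap.

*The factors to the right of the long gap.* Put $Y_t^{(0)}=S$ and $Y_u^{(0)}=0$ for $0\leqslant u<t$. Define recursively $Y_t^{(l+1)}=0$ and

$$Y_u^{(l+1)}=c_u^2\,\mathcal N\Big(\sum_{u<u'\leqslant t}\mathcal B_{u,u'}(Y_{u'}^{(l)})\Big)\qquad(0\leqslant u<t).$$

All these operators are dominated. The operator $Y_u^{(k)}$ is the part of (11) to the right of the long gap, with its coefficients, summed over the later indices with $u_{j+1}=u$ fixed.

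For fixed $u'$, Lemma 3.2 applied to $c_{u'-1},c_{u'-2},\ldots,c_0$ gives $\sum_{0\leqslant u<u'}c_u\mathcal B_{u,u'}(Y)\leqslant\mathcal A(Y)$. Since $c_u^2\leqslant cc_u$, it follows that

$$\sum_uY_u^{(l+1)}\leqslant\mathcal P'\Big(\sum_uY_u^{(l)}\Big).$$

Hence, by (8), $\sum_uY_u^{(k)}\leqslant q^kS/(1-q)$.

*The long gap.* Fix $u_j$, and sum $\mathcal B_{u_j,u}(Y_u^{(k)})$ over those $u>u_j$ for which $b_{u_j,u}$ has weight at least $\sigma'$. By Lemma 3.3 this sum is at most

$$W=Cq^kw_{\sigma'}(S),$$

which does not depend on $u_j$.

*The factors to the left of the long gap.* If $j\geqslant1$, fix $u_{j-1}$. Lemma 3.2, now with the steps in their natural order, gives

$$\sum_{u_{j-1}<u<t}c_u^2\,\mathcal B_{u_{j-1},u}\mathcal N(W)\leqslant c\mathcal A\mathcal N(W)=\mathcal P(W).$$

This bound does not depend on $u_{j-1}$, so the argument can be repeated. After $j$ repetitions we have $T_{j,k}\leqslant\mathcal P^j(W)$.

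Now define, with the same constant as in $W$,

$$\Gamma(\sigma)=C\sum_{j,k\geqslant0}q^k\,\mathcal P^j\big(w_{\sigma/(j+k+1)}(S)\big)\qquad(\sigma>0).$$

By (7) and (9) the series converges in norm. Its terms do not depend on the steps and do not increase with $\sigma$. Assertion (i) follows from (5) and (12).

By (9), $\int_0^\infty w_{\sigma/m}(\lambda)\,d\sigma=3m$. So Tonelli's theorem and (7) give

$$\int_0^\infty\langle\Gamma(\sigma)v,v\rangle\,d\sigma\leqslant C\sum_{j,k}(j+k+1)q^{j+k}\|v\|^2,$$

which proves (ii).

Finally, let $Y$ be dominated and $Z$ bounded and positive. The definitions of $\mathcal A$ and $\mathcal N$ and the cyclic property of the trace give

$$\operatorname{tr}(Y\mathcal P(Z))=c\operatorname{tr}(\mathcal A(Y)\mathcal N(Z))=\operatorname{tr}(\mathcal P'(Y)Z).$$

Hence, by (8), $\operatorname{tr}(S\mathcal P^j(Z))\leqslant Cq^j\operatorname{tr}(SZ)$. By (9), $\operatorname{tr}(Sw_{\sigma/m}(S))\leqslant m^2d(\sigma)/\sigma^2$ for $m\geqslant1$. Since $\sum_{j,k}(j+k+1)^2q^{j+k}<\infty$, (iii) follows. ∎

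**3.4. COMMENTS.** 1. For $c_t=c$ and $f=Ua^*$, (i) and (ii) give

$$\sum_{t=0}^\infty\ \sup_{s\geqslant t}R_s\leqslant C\|a^*\|^2. \tag{13}$$

So the bound on the total loss in [16, 3.1] holds, up to a constant, even for the least nonincreasing majorant of the mean square errors. In particular $R_t\leqslant C\|a^*\|^2/(t+1)$, and $tR_t\to0$.

2. No better majorant is possible. Let $\beta_t\geqslant0$ be any nonincreasing summable sequence. Let $X=\{1,2,\ldots\}$ and $\mu\{j\}=2^{-j}$, and let the $\varphi(j)$ be orthonormal. Take $f(j)^2=e\,2^j\beta_{2^{j-1}-1}$. Then $f=Ua^*$ with $\|a^*\|^2\leqslant4e\sum\beta_t$, and $(L_1)$ gives

$$R_t=\sum_jf(j)^2\,2^{-j}(1-2^{-j})^t\geqslant\beta_t.$$

(Use the term with $2^{j-1}\leqslant t+1<2^j$.)

3. Expansions around the mean motion, such as (11), are a standard tool in this subject [1, 9]. Singling out one long gap is a device of renewal theory (compare [6]), and the contour in Lemma 3.3 comes from the theory of holomorphic semigroups. For constant steps, the bound $C/t$ is analogous to the theorem of Arendt and Rhandi [2] on positive perturbations of such semigroups.

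## 4. HOW TO LEARN SQUARE-INTEGRABLE FUNCTIONS

Now $f$ is any element of $L^2(\mu)$. The error will be bounded by two terms. The first measures how well $g$ is approximated by models with $\|a\|^2$ small compared with $\tau_t$. The second is due to $\nu$, which acts as a noise.

**4.1. THEOREM ON (L).** *Let the steps be arbitrary numbers in $[0,c]$, and let $t\geqslant1$.*

(i) *For every problem,*

$$R_t-D^2\leqslant C\big(J(\tau_t)+\eta_tD^2\big).$$

(ii) *If $\int\nu^2Q\,d\mu\leqslant VS$ for a number $V$ (for example, if $\mathbf E(\nu^2\mid\varphi)\leqslant V$), then also*

$$R_t-D^2\leqslant C\Big(J(\tau_t)+V\sum_{s<t}c_s^2\,\frac{d(\sigma_{s,t})}{\sigma_{s,t}^2}\Big).$$

(iii) *Let $A,D_0\geqslant0$. The supremum of $R_t-D^2$ over all problems with $g=Ua^*$, $\|a^*\|\leqslant A$ and $D\leqslant D_0$ lies between $1/16$ and $C$ times*

$$\frac{A^2}{1+\tau_t}+\eta_tD_0^2.$$

*The lower bound is attained by normalized problems with $H=\mathbb R^2$.*

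*Proof.* Put $m_s=\mathbf Ea_s$ and $r_s=f-Um_s$. By (L), $m_{s+1}=m_s+c_sU^*r_s$. Since $U^*\nu=0$, we get

$$r_s=\nu+g_s,\qquad g_s=b_s(K)g,\qquad b_s(\lambda)=\prod_{u<s}(1-c_u\lambda).$$

The vectors $z_s=a_s-m_s$ satisfy $z_0=0$ and

$$z_{s+1}=(I-c_sQ(x_s))z_s+c_s\zeta_s,\qquad \zeta_s=r_s(x_s)\varphi_s-U^*r_s.$$

Here $z_s$ has mean zero and is independent of $x_s$. Hence, for every bounded positive $Y$,

$$\mathbf E\langle Yz_{s+1},z_{s+1}\rangle=\mathbf E\langle\mathcal M_s(Y)z_s,z_s\rangle+c_s^2\,\mathbf E\langle Y\zeta_s,\zeta_s\rangle.$$

Since $U^*r_s$ is the mean of $r_s(x_s)\varphi_s$, the last expectation is at most $\int r_s^2\langle Y\varphi,\varphi\rangle\,d\mu$, with equality if $g=0$. Put

$$G_s=\mathcal M_{s+1}\cdots\mathcal M_{t-1}(S),\qquad p_s(x)=\langle G_s\varphi(x),\varphi(x)\rangle,$$

where $G_{t-1}=S$. As $R_t=\|r_t\|_2^2+\mathbf E\langle Sz_t,z_t\rangle$, we obtain

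$$R_t-D^2\leqslant\|g_t\|_2^2+\sum_{s<t}c_s^2\int(\nu+g_s)^2p_s\,d\mu, \tag{14}$$

again with equality if $g=0$.

Apply (5) and Theorem 3.1(i) to the steps $c_{s+1},\ldots,c_{t-1}$. Since $3+\tau_t-\tau_{s+1}\geqslant\sigma_{s,t}$, this gives $G_s\leqslant\Gamma(\sigma_{s,t})$. For each $x$ the function $\sigma\mapsto\langle\Gamma(\sigma)\varphi(x),\varphi(x)\rangle$ is nonincreasing and has integral at most $C$. It follows that

$$p_s(x)\leqslant\frac C{\sigma_{s,t}},\qquad\quad \sum_{s<t}c_s^2p_s(x)\leqslant C\eta_t. \tag{15}$$

To check the second inequality, notice that the sum of $c_s^2$ over all $s$ with $\sigma_{s,t}\leqslant\sigma$ is at most $\eta_t\sigma$. Integration over the level sets then gives $\sum_sc_s^2F(\sigma_{s,t})\leqslant\eta_t\int_0^\infty F$ for every nonincreasing $F\geqslant0$.

In (14) we use $(\nu+g_s)^2\leqslant2\nu^2+2g_s^2$. By (15),

$$\sum_{s<t}c_s^2\int\nu^2p_s\,d\mu\leqslant C\eta_tD^2.$$

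Under the hypothesis of (ii), Theorem 3.1(iii) gives also

$$\int\nu^2p_s\,d\mu=\operatorname{tr}\Big(G_s\int\nu^2Q\,d\mu\Big)\leqslant V\operatorname{tr}(SG_s)\leqslant CV\frac{d(\sigma_{s,t})}{\sigma_{s,t}^2}.$$

So (i) and (ii) will follow when we show, for $\tau=\tau_t$, that

$$\|g_t\|_2^2+\sum_{s<t}c_s^2\int g_s^2p_s\,d\mu\leqslant CJ(\tau). \tag{16}$$

This is trivial if $\tau=0$. Let $\tau>0$. Call $s<t$ *early* if $\tau_s\leqslant\tau/2$, and *late* otherwise.

For $0<\lambda\leqslant1$ we have $|b_s(\lambda)|\leqslant1$ and $b_s(\lambda)^2-b_{s+1}(\lambda)^2\geqslant(2-c)c_s\lambda\,b_s(\lambda)^2$. Therefore

$$\sum_{s<t}c_sb_s(\lambda)^2\leqslant\min\Big(\tau,\frac1{(2-c)\lambda}\Big)\leqslant\frac{C\tau}{1+\tau\lambda},$$

and (3) gives $\sum_{s<t}c_s\|g_s\|_2^2\leqslant C\tau J(\tau)$. For early $s$ we have $p_s\leqslant C/\tau$ by (15). So the early terms contribute at most $CJ(\tau)$ to (16).

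If $s$ is late or $s=t$, then $|b_s(\lambda)|\leqslant e^{-\alpha\tau\lambda/2}$ by (10). Hence, by (3),

$$\|g_s\|_2^2\leqslant CJ(\tau),\qquad \|Kg_s\|_2^2\leqslant C\tau^{-2}J(\tau). \tag{17}$$

Since $g_s=g_t+\sum_{u=s}^{t-1}c_uKg_u$, all the late $|g_s|$ are bounded almost everywhere by the single function

$$M=|g_t|+\sum_{u\ \mathrm{late}}c_u|Kg_u|.$$

By (17) and the triangle inequality, $\|M\|_2^2\leqslant CJ(\tau)$. So, by (15), the late terms contribute at most

$$\int M^2\sum_{s<t}c_s^2p_s\,d\mu\leqslant C\eta_t\|M\|_2^2\leqslant CJ(\tau).$$

Together with (17) for $s=t$, this proves (16).

The upper bound in (iii) follows from (i), since $J(\tau)\leqslant\min(A^2,A^2/\tau)$. For the lower bound take $X=\{0,+,-\}$ and $\mu\{+\}=\mu\{-\}=\lambda/2$, where $0<\lambda\leqslant1/2$. Let

$$\varphi(\pm)=(1,0),\quad \varphi(0)=(0,1),\quad f(\pm)=A\pm D_0\lambda^{-1/2},\quad f(0)=0.$$

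Then $a^*=(A,0)$ and $D=D_0$. Put $\kappa_u=c_u(2-c_u)\in[0,1]$. The second coordinate of $a_u$ is always $0$, and

$$\mathbf E\|a^*-a_{u+1}\|^2=(1-\lambda\kappa_u)\,\mathbf E\|a^*-a_u\|^2+c_u^2D_0^2.$$

Thus

$$R_t-D^2=\lambda A^2\prod_{u<t}(1-\lambda\kappa_u)+\lambda D_0^2\sum_{l<t}c_l^2\prod_{l<u<t}(1-\lambda\kappa_u). \tag{18}$$

If $\lambda=1/(4\sigma_{s,t})$, then $\prod_{s\leqslant u<t}(1-\lambda\kappa_u)\geqslant1/2$. The choice $s=0$ makes (18) at least $A^2/(8(1+\tau_t))$. The choice of $s$ which defines $\eta_t$ makes it at least $\eta_tD_0^2/8$. The better of the two proves (iii). ∎

**4.2. COMMENTS.** 1. Since $\|f-Ua\|_2^2=D^2+\|g-Ua\|_2^2$, inequality (1) is the case $c_t=1$ of (i).

2. In (i) nothing is assumed about the eigenvalues, the eigenfunctions, or higher moments of $f$, and the size of the noise may depend arbitrarily on the point. This is possible because (15) holds for each $x$ separately.

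3. Part (iii) decides which logarithms are necessary. Let $g$ be linear and $c_t=(t+1)^{-\gamma}$. For $0<\gamma<1/2$ the worst case of $R_t-D^2$ has the order $t^{-\gamma}$. For $\gamma=1/2$ it has the order $t^{-1/2}\log t$. If instead $t$ is known in advance and all steps equal $t^{-1/2}$, the order is $t^{-1/2}$.

4. PROBLEM. What is the least constant in (1)?

## 5. HOW TO CHOOSE THE STEPS

We can now say exactly which sequences of steps in $[0,c]$ work for all problems. In statistics this property is called universal consistency [18].

**5.1. THEOREM ON (L) WITH VARIABLE STEPS.** (i) *$R_t\to0$ for every problem with $D=0$ if and only if $\sum c_t=\infty$.*

(ii) *$R_t\to D^2$ for every problem if and only if $\sum c_t=\infty$ and $c_t\to0$.*

*Proof.* If $\sum c_t=\infty$, then $J(\tau_t)\to0$. Suppose also that $c_u\leqslant\epsilon$ for all $u\geqslant n$. For $t>n$ we then have

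$$\eta_t\leqslant\epsilon+\frac{c_0^2+\cdots+c_{n-1}^2}{\sigma_{n,t}},$$

and the last fraction tends to $0$. So $c_t\to0$ implies $\eta_t\to0$. By Theorem 4.1(i), both conditions are sufficient.

For necessity use (18) with $\lambda=1/2$. If $\sum c_t<\infty$, then for $A=1$, $D_0=0$ it has a positive limit. For $A=0$, $D_0=1$ it is at least $c_{t-1}^2/2$. ∎

A constant step leaves a residual error, which can be computed exactly.

**5.2. THEOREM ON (L) WITH A CONSTANT STEP.** *Let $c_t=c$ for all $t$. For every problem and every $t\geqslant1$,*

(i) $\displaystyle R_t^{1/2}\leqslant\Big(\frac2{2-c}\Big)^{1/2}D+CJ(t)^{1/2}$;

(ii) $\displaystyle D^2+J(t)\leqslant\frac Ct\sum_{s<t}R_s$.

*If the problem is normalized, then*

(iii) $\displaystyle\lim_{t\to\infty}R_t=\frac{2D^2}{2-c}$.

*Proof.* The error $e_t$ is linear in $f$, so it is the sum of the errors for $g$ and for $\nu$. By Theorem 4.1(i), the mean square of the first is at most $CJ(ct)\leqslant CJ(t)$, which tends to $0$. By the triangle inequality it suffices to prove (i) and (iii) for $f=\nu$.

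Write $\mathcal M$ for the common value of the $\mathcal M_u$. The case of equality in (14) gives

$$R_t=D^2+c^2\int\nu^2\sum_{k<t}\langle\mathcal M^k(S)\varphi,\varphi\rangle\,d\mu.$$

Since $Q^2\leqslant Q$, we have $c(2-c)S\leqslant I-\mathcal M(I)$, with equality for a normalized problem. Hence

$$R_t\leqslant D^2+\frac c{2-c}\int\nu^2\,\langle(I-\mathcal M^t(I))\varphi,\varphi\rangle\,d\mu, \tag{19}$$

with equality for a normalized problem. This proves (i).

The operators $\mathcal M^t(I)$ decrease strongly to some $Z\geqslant0$, and $\mathcal M(Z)=Z$ by dominated convergence. By (4), this means $Z=(I-cS)Z(I-cS)+c^2\mathcal N(Z)$. We iterate this equation. Since $(I-cS)^k\to0$ strongly, we get $Z=\mathcal P(Z)$. By (7), $\|Z\|\leqslant q\|Z\|$, so $Z=0$. Now (iii) follows from the equality in (19) and monotone convergence.

To prove (ii), recall that $R_s\geqslant\|r_s\|_2^2=D^2+\sum_i\hat g_i^2(1-c\lambda_i)^{2s}$. For integers $0\leqslant s\leqslant1/(4c\lambda)$ we have $(1-c\lambda)^{2s}\geqslant1/2$. Therefore

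$$\frac1t\sum_{s<t}(1-c\lambda)^{2s}\geqslant\frac12\min\Big(1,\frac1{4ct\lambda}\Big)\geqslant\frac1{C(1+t\lambda)},$$

and (3) gives (ii). ∎

**5.3. COMMENTS.** 1. Formula (2) is the case $c=1$ of (iii). For a normalized problem, the measure of nonlinearity used in [16] is $N(f)=\inf_a\sup_x|f-Ua|$, and $D\leqslant N(f)$. So $(L_1)$ satisfies

$$\lim_{t\to\infty}\mathbf E\,e_t^2\leqslant2N(f)^2.$$

Equality holds if $H=\mathbb R$, $\varphi=1$, and $f=\pm1$ with equal probabilities. This answers [16, 4.2.6] for independent identically distributed points and $f$ not depending on time.

2. The factor $2/(2-c)$ is familiar from the steady-state analysis of finite adaptive filters with independent noise [17]. The factor 2 in (2) also resembles that of the nearest neighbor rule [7].

3. Convergence in mean square cannot be replaced by almost sure convergence of the errors. Let $X=\{1,2,\ldots\}$, with all points of positive measure, and let $\varphi(j)=(v_0+v_j)/\sqrt2$ with orthonormal $v_0,v_1,\ldots$. Then $D=0$ for every $f$. Choose $f(j)=\pm1$ by independent tosses of a fair coin. At the first occurrence of $j$ the prediction is independent of $f(j)$, so $|e_t|\geqslant1$ with conditional probability at least $1/2$. Hence, for almost every such $f$, we have $|e_t|\geqslant1$ infinitely often with probability 1.

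4. PROBLEM. Does the analogue of (1) hold when the points form a uniformly ergodic Markov chain, with a constant depending on its mixing time?

## 6. THEORETICAL APPLICATIONS

Let $\mu$ be any Borel probability measure on $\mathbb R^n$. The Gaussian kernel is positive definite, so there is a map $\varphi$ with $\langle\varphi(x),\varphi(y)\rangle=e^{-|x-y|^2}$. For the models $F_t=Ua_t$, the algorithm $(L_1)$ reads

$$F_0=0,\qquad F_{t+1}(x)=F_t(x)+\big(f(x_t)-F_t(x_t)\big)e^{-|x-x_t|^2}.$$

If $\nu$ is orthogonal to all models, the convolution of the measure $\nu\,d\mu$ with the Gaussian vanishes. Taking Fourier transforms, we get $\nu=0$. So Theorem 5.1(i) gives

$$\mathbf E\|f-F_t\|_2^2\to0\qquad\text{for every }\mu\text{ and every }f\in L^2(\mu).$$

Thus bumps of one fixed width, each placed so as to correct the last error, learn every square-integrable function.

Next we have a direct and an inverse theorem, of the kind proved by Jackson and Bernstein for polynomials.

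**6.1. COROLLARY.** *Let $c_t=c$, $D=0$ and $0<\beta<1$. Then $R_t=O(t^{-\beta})$ if and only if $J(t)=O(t^{-\beta})$.*

*Proof.* Use Theorem 5.2(i) in one direction and Theorem 5.2(ii) in the other. ∎

When there is noise, steps which fall off toward the end of the run take advantage of a small effective dimension.

**6.2. COROLLARY.** *Let $0<\beta\leqslant1$, $0<\delta\leqslant1$ and $\beta+\delta\geqslant1$. Suppose that $J(\tau)=O(\tau^{-\beta})$ and $d(\tau)=O(\tau^\delta)$ as $\tau\to\infty$, and that $\int\nu^2Q\,d\mu\leqslant VS$ for some $V$. Fix $m>0$ with $(m+1)\delta>1$. For a run of length $t$ put*

$$\omega=t^{1/(\beta+\delta)},\qquad c_s=\frac\omega t\Big(1-\frac st\Big)^m\quad(0\leqslant s<t).$$

*Then $R_t-D^2=O(t^{-\beta/(\beta+\delta)})$.*

*Proof.* The steps are at most 1. With $k=t-s$ we have

$$\sum_{u=s}^{t-1}c_u\geqslant\frac{\omega(k/t)^{m+1}}{m+1}=\frac{kc_s}{m+1}.$$

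In particular $\tau_t\geqslant\omega/(m+1)$, so $J(\tau_t)=O(\omega^{-\beta})$. Also $d(\sigma_{s,t})/\sigma_{s,t}^2=O((kc_s)^{\delta-2})$. Hence the sum in Theorem 4.1(ii) is

$$O\Big(\omega^\delta\sum_{k=1}^tk^{-2}(k/t)^{(m+1)\delta}\Big)=O(\omega^\delta/t)=O(\omega^{-\beta}).\qquad∎$$

**6.3. COMMENTS.** 1. The exponent in 6.2 is the usual minimax exponent of kernel regression (see [11]). Dieuleveut and Bach [9] obtained it for the average of the vectors $a_s$. Here the last vector attains it, without a logarithmic factor and without a fourth moment condition such as that of [20].

2. Mycielski conjectured that the brain learns mechanical skills by an algorithm of this general kind, and proposed to test this by observing errors [16, Section 8]. The unknown nature of $\varphi$ is an obstacle to such a test. For (L) with a constant step and independent identically distributed trials, Theorem 5.2 gives two predictions which do not depend on $\varphi$. The mean square error at time $t$ is at most $C$ times its average over the earlier times. And, for normalized problems, its final level depends on the step only through the factor $2/(2-c)$.
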